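\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{PRO}[THE]{Proposition}
\newtheorem{LEM}[THE]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bp}{\boldsymbol\varphi}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}

\begin{document}
\title{Autoregression Rank Score Tests of Regression\\ under a Sharp Logarithmic Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the autoregression rank score test of no regression in a linear model with autoregressive errors. Its $\chi^2$ limit, so far obtained for exponentially tailed innovations, is shown to hold when the score function is in $L^r$ and the innovations have a logarithmic moment of order $k$, where $(1-1/k)(1-1/r)\ge 1/2$. This boundary is sharp: beyond it the size of the test can tend to one. We also correct the noncentrality parameter stated for the test, and give a modification which attains the parametric bound on local power.
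\end{abstract}

\section{Introduction}
Regression data recorded in time seldom have independent errors, and their dependence is commonly described by an autoregression. If the innovation law is unknown and may produce outliers, it is natural to test by ranks. Gutenbrunner and Jure\v{c}kov\'a (1992) obtained the regression rank scores as duals of the regression quantiles of Koenker and Bassett (1978). Koul and Saleh (1995) carried both notions over to autoregressions with finite variance. Tests with unbounded score functions are due to Gutenbrunner et al.\ (1993) for regression and to Hallin and Jure\v{c}kov\'a (1999) for autoregression. Both papers exclude heavy tails. Jure\v{c}kov\'a (1999) admitted heavy tails for independent errors, at the price of truncating the scores; see Remark 2.2 of Jure\v{c}kov\'a (2008).

Our starting point is Theorem 4.1 of Arslan, G\"uney, Jure\v{c}kov\'a and Tua\c{c} (2020). (A journal version is Jure\v{c}kov\'a et al.\ (2023); our comparisons refer to the preprint.) It gives the $\chi^2$ limit of an autoregression rank score criterion for the hypothesis of no regression. It assumes a smooth, positive, exponentially tailed density, bounded fourth moments of the design, and the Chernoff--Savage condition with exponent $\delta<1/4$. The same conditions on the density and on the design are used by Jure\v{c}kov\'a, Koul and Picek (2026).

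Here we prove the $\chi^2$ limit for the same untruncated criterion without smoothness of the density, under Noether's condition on the design, and with only a logarithmic moment of the innovations. We find the exact relation between the order of this moment and the integrability of the scores. We further show that the local power depends on the autoregression, contrary to part (ii) of the theorem just quoted, and that it can equal the level. Filtering the regressors restores full efficiency. Filtered regressors are familiar from the likelihood expansion of Swensen (1985) and the aligned rank tests of Hallin and Puri (1994).

The proof uses no expansion of extreme autoregression quantiles. We cut the series into regeneration blocks, by the splitting method of Athreya and Ney (1978) and Nummelin (1978). The cuts are placed where the relevant rank scores vanish, so that a permutation of the blocks permutes the scores \emph{exactly}. The exchangeability argument of H\'ajek (1961) for ordinary ranks can then be extended to blocks. Rearranging or resampling blocks of a Markov chain is an old idea (Diaconis and Freedman, 1980; Bertail and Cl\'emen\c{c}on, 2006), and our moment condition parallels the condition of Doukhan, Massart and Rio (1994) for sums of mixing variables.

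\section{The model and the hypothesis}
Let $p,s\ge1$ be fixed. We observe
\begin{equation}\label{model}
y_t=\beta_0+\x_t^\top\bb+\varepsilon_t,\qquad
\varepsilon_t=\varphi_1\varepsilon_{t-1}+\dots+\varphi_p\varepsilon_{t-p}+u_t,
\end{equation}
for $t=1-p,\dots,n$. The regressors $\x_t=\x_{nt}\in\R^s$ are nonrandom. The polynomial $\Phi(z)=1-\sum_j\varphi_jz^j$ has no zero in $|z|\le1$. The innovations $u_t$, $t\in\mathbb Z$, are i.i.d.\ with distribution function $F$ and density $f$, and $E\log^+|u_1|<\infty$. They need not be centered, so no autoregressive intercept is needed. The errors are the stationary ergodic solution
$$\varepsilon_t=\sum_{j\ge0}\psi_ju_{t-j},\qquad |\psi_j|\le C\rho^j,\quad 0<\rho<1 .$$

Unless indicated otherwise, sums over $t$ and averages such as $\bar\x$ refer to $1\le t\le n$. Put $\w_t=\x_t-\sum_j\varphi_j\x_{t-j}$ and
\begin{gather*}
\mathbf C_n=\sum_t(\x_t-\bar\x)(\x_t-\bar\x)^\top,\qquad
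\mathbf M_n=\sum_t(\x_t-\bar\x)(\w_t-\bar\w)^\top,\\
\mathbf W_n=\sum_t(\w_t-\bar\w)(\w_t-\bar\w)^\top .
\end{gather*}
With $\beta_0$, $\bp=(\varphi_1,\dots,\varphi_p)^\top$ and $F$ unspecified, we test
$$\mathbf H_0:\ \bb=\mathbf 0\qquad\text{against}\qquad
\mathbf K_n:\ \bb=\bb_n,\quad \bb_n^\top\mathbf C_n\bb_n=O(1).$$
If $\mathbf C_n/n$ converges, then $\mathbf K_n$ includes the Pitman alternatives of order $n^{-1/2}$.

\section{Rank score criteria for $\mathbf H_0$}
Let $\z_t=(y_{t-1},\dots,y_{t-p})^\top$ and $\mathbf v_t=(y_t,\z_t^\top)^\top$. Let $\mathbf Y_n$ be the matrix with rows $(1,\z_t^\top)$, $1\le t\le n$, and $\mathbf H_n$ the orthogonal projection on its column space. The autoregression rank scores $\hat a_{nt}(\alpha)$, $0\le\alpha\le1$, solve
\begin{equation}\label{LP}
\sum_ty_ta_t=\max,\qquad \mathbf Y_n^\top\bigl(\mathbf a-(1-\alpha)\mathbf 1_n\bigr)=\mathbf 0,\qquad \mathbf a\in[0,1]^n .
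\end{equation}
By duality, a feasible $\mathbf a$ is optimal if and only if there is an affine function $q_\alpha$ on $\R^p$, an autoregression quantile, such that
\begin{equation}\label{CS}
a_t=1\ \text{ if }\ y_t>q_\alpha(\z_t),\qquad a_t=0\ \text{ if }\ y_t<q_\alpha(\z_t).
\end{equation}
We fix a measurable version of $q_\alpha$.

For any $m+1$ distinct times, the determinant with rows $(1,y_t,\dots,y_{t-m+1})$ is a nonzero polynomial. Indeed, the latest observation occupies a single entry, whose cofactor is a determinant of the same kind. The observations have a joint density. Hence, almost surely, no hyperplane contains more than $p+1$ of the $\mathbf v_t$, and any $p+1$ rows of $\mathbf Y_n$ are linearly independent. By (\ref{CS}), the solution of (\ref{LP}) is then unique for every $\alpha$. It is continuous and piecewise linear in $\alpha$.

For a score function $J\in L^2(0,1)$ put
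$$\hat b_{nt}=-\int_0^1J(\alpha)\,{\rm d}\hat a_{nt}(\alpha),\qquad \bar J=\int_0^1J,\qquad A^2(J)=\int_0^1(J-\bar J)^2 .$$
The constraint in (\ref{LP}) gives
\begin{equation}\label{orth}
(\mathbf I-\mathbf H_n)\widehat{\mathbf b}_n=\widehat{\mathbf b}_n-\bar J\mathbf 1_n .
\end{equation}
Let $\mathbf X_n$ have rows $\x_t^\top$. The criterion of Arslan et al.\ (2020) is
\begin{gather}
\mathcal T_n=\mathbf S_n^\top\mathbf Q_n^{-1}\mathbf S_n/A^2(J),\label{T}\\
\mathbf S_n=n^{-1/2}\mathbf X_n^\top(\mathbf I-\mathbf H_n)\widehat{\mathbf b}_n,\qquad
\mathbf Q_n=n^{-1}\mathbf X_n^\top(\mathbf I-\mathbf H_n)\mathbf X_n .\nonumber
\end{gather}
The \emph{filtered criterion} $\mathcal T_n^*$ is (\ref{T}) with the same scores and with $\x_t$ replaced by $\x_t-\sum_j\hat\varphi_j\x_{t-j}$. Here $\widehat\bp$ is the least squares slope of $y_t$ on $(1,\z_t^\top)$; any other estimator consistent under $\mathbf H_0$ may be used. A criterion is set to $0$ if its matrix is singular.

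We use the following conditions.
\begin{description}
\item[(F)] $f$ is bounded away from zero on some nondegenerate interval.
\item[(X)] $\mathbf C_n$ is nonsingular for large $n$, and
$$\max_{1-p\le t\le n}(\x_t-\bar\x)^\top\mathbf C_n^{-1}(\x_t-\bar\x)\to0 .$$
\item[(J)] $A(J)>0$, $J=J_1-J_2$ with $J_1,J_2$ nondecreasing, and one of the following holds:
\begin{description}
\item[(J1)] $J_1,J_2\in L^r(0,1)$ and $E(\log^+|u_1|)^k<\infty$, where $2<r\le\infty$, $2\le k<\infty$ and
\begin{equation}\label{kr}
\Bigl(1-\frac1k\Bigr)\Bigl(1-\frac1r\Bigr)\ge\frac12\,;
\end{equation}
\item[(J2)] $\int_0^1J_i^2\log(1+J_i^2)<\infty$ for $i=1,2$, and $E|u_1|^a<\infty$ for some $a>0$.
\end{description}
\end{description}
The regressors with $t\le0$ play no role for $\mathcal T_n$ under $\mathbf H_0$. For the usual scores, (J) requires the following.
\begin{description}
\item{(i)} Wilcoxon and median scores need $E(\log^+|u_1|)^2<\infty$.
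\item{(ii)} Normal scores need a logarithmic moment of some order $k>2$.
\item{(iii)} Monotone scores with $|J'(\alpha)|\le c(\alpha(1-\alpha))^{-1-\delta}$ near $0$ and $1$ are covered by $k=3$ if $\delta<1/4$. Every $\delta<1/2$ is covered if some power moment is finite, as for the Cauchy, Student and stable laws.
\end{description}

If $f$ is absolutely continuous with finite Fisher information $\mathcal I(f)$, then (F) holds automatically, and we write
$$J_f(\alpha)=-\frac{f'}{f}\bigl(F^{-1}(\alpha)\bigr),\qquad \gamma(J,F)=\int_0^1JJ_f .$$

\section{Asymptotic behavior of the tests}
\begin{THE}\label{main}
Assume (F), (X) and (J).
\begin{description}
\item{(i)} Under $\mathbf H_0$, both $\mathcal T_n$ and $\mathcal T_n^*$ converge in distribution to $\chi^2_s$.
\item{(ii)} Let also $\mathcal I(f)<\infty$. Under $\mathbf K_n$, the distribution functions of $\mathcal T_n$ and $\mathcal T_n^*$ differ uniformly by $o(1)$ from the noncentral $\chi^2_s$ distribution functions with the respective noncentrality parameters
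\begin{equation}\label{eta}
\eta_n^2=\frac{\gamma^2(J,F)}{A^2(J)}\,\bb_n^\top\mathbf M_n^\top\mathbf C_n^{-1}\mathbf M_n\bb_n,\qquad
\eta_n^{*2}=\frac{\gamma^2(J,F)}{A^2(J)}\,\bb_n^\top\mathbf W_n\bb_n .
\end{equation}
Always $\eta_n^{*2}\ge\eta_n^2$.
\item{(iii)} If moreover $J=J_f$, the test based on $\mathcal T_n^*$ is asymptotically maximin against $\{\bb:\bb^\top\mathbf W_n\bb=c\}$ for every $c>0$. This holds among all tests of the same asymptotic level, including those which use the true $\bp$ and $f$.
\end{description}
\end{THE}

The noncentrality parameter stated by Arslan et al.\ (2020) is the limit of $\eta_n^2$ with $\mathbf M_n$ replaced by $\mathbf C_n$. The two differ even for normal innovations and bounded regressors, because the alternative shifts the innovation by $\w_t^\top\bb_n$ and not by $\x_t^\top\bb_n$. For $p=1$ and $x_t=t/n$, the stated value has to be multiplied by $(1-\varphi_1)^2$. For $\bp=(4/3,-2/3)^\top$ and $x_t=\cos(\pi t/3)$ we get
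$$M_n/C_n\to{\rm Re}\,\Phi(e^{i\pi/3})=0,\qquad W_n/C_n\to|\Phi(e^{i\pi/3})|^2=1/3 .$$
In this stationary model the local power of $\mathcal T_n$ equals its level for every $J$, whereas $\mathcal T_n^*$ with $J=J_f$ is efficient.

Inequality (\ref{kr}) cannot be relaxed in part (i).

\begin{THE}\label{sharp}
Let $1\le k<\infty$ and $2\le r\le\infty$ violate (\ref{kr}). Let $p=s=1$ and $\varphi_1=1/2$. There are a density satisfying (F) and $E(\log^+|u_1|)^k<\infty$, an increasing $J\in L^r(0,1)$, and a design $x_{nt}=\pm1$ satisfying (X), such that $\mathcal T_n\to\infty$ in probability under $\mathbf H_0$. For $r=\infty$ one can take the Wilcoxon scores.
\end{THE}

The density in Theorem \ref{sharp} has infinite Fisher information. We do not know whether (\ref{kr}) can be relaxed when $\mathcal I(f)<\infty$, nor whether the logarithm in (J2) is needed.

Theorem \ref{sharp} is proved in Section 6. Theorem \ref{main} rests on the following representation, proved in Section 5. Call a nonrandom array $c_t=c_{nt}$ \emph{admissible} if $\sum_tc_t=0$, $\sum_tc_t^2=O(1)$ and $\max_t|c_t|\to0$. Put $U_t=F(u_t)$.

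\begin{PRO}\label{rep}
Under $\mathbf H_0$, (F) and (J), every admissible array satisfies
$$\sum_tc_t\hat b_{nt}=\sum_tc_tJ(U_t)+o_p(1).$$
\end{PRO}

The scores, $\mathbf H_n$ and $\widehat\bp$ do not change when a constant is added to all observations. Under $\mathbf H_0$ we may therefore take $y_t=\varepsilon_t$, and we do so from now on. The next lemma needs no variance.

\begin{LEM}\label{proj}
Under $\mathbf H_0$, $\widehat\bp\to\bp$ and $\|\mathbf H_n\mathbf c\|\to0$ in probability, for every admissible $\mathbf c$.
\end{LEM}
\begin{proof}
Let $s_n^2=\sum_t(u_t-\bar u)^2$; then $s_n\to\infty$ a.s. Put $\tilde u_t=(u_t-\bar u)/s_n$ for $1\le t\le n$, and $\tilde u_t=0$ otherwise. The variables $\tilde u_1,\dots,\tilde u_n$ are exchangeable, with sum $0$ and sum of squares $1$. Hence $E\tilde u_1^2=1/n$ and $E(\sum_td_t\tilde u_t)^2\le\|\mathbf d\|^2/(n-1)$ for nonrandom $\mathbf d$. For the same reason
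$$E\tilde u_1^2\tilde u_2^2=O(n^{-2}),\quad E\tilde u_1^2\tilde u_2\tilde u_3=O(n^{-3}),\quad E\tilde u_1\tilde u_2\tilde u_3\tilde u_4=O(n^{-4}).$$
Thus, for fixed $i,j\ge0$, the sum $\sum_t\tilde u_{t-i}\tilde u_{t-j}$ tends to $I[i=j]$ in probability. It is bounded by $1$ in absolute value.

Write $\tilde y_t=(y_t-\bar u/\Phi(1))/s_n=\sum_j\psi_j\tilde u_{t-j}+r_t$. For $t\ge1-p$,
$$|r_t|\le C\rho^ts_n^{-1}\Bigl(|\bar u|+\sum_{i\ge0}\rho^i|u_{-i}|\Bigr).$$
Since $|\bar u|/s_n\le|u_1|/s_n+|\tilde u_1|=o_p(1)$, the Euclidean norm of $(r_t)$ is $o_p(1)$. By dominated convergence, for $1\le i,j\le p$ and $\|\mathbf d\|=O(1)$,
$$\sum_t\tilde y_{t-i}\tilde y_{t-j}\to\sum_l\psi_l\psi_{l+|i-j|},\qquad
\sum_t\tilde y_{t-i}\tilde u_t\to0,\qquad \sum_td_t\tilde y_{t-i}\to0$$
in probability. The first limits form a positive definite matrix. The choice $d_t=n^{-1/2}$ shows that centering the lagged columns has a negligible effect. The second limit now gives the consistency of $\widehat\bp$, and the third, with $\mathbf d=\mathbf c$, gives $\|\mathbf H_n\mathbf c\|\to0$.
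\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Both criteria are invariant under nonsingular affine maps of the regressors. So let $\bar\x=\mathbf 0$ and $\mathbf C_n=\mathbf I$. Then $\max_{1-p\le t\le n}\|\x_t\|\to0$, $\sum_t\w_t\to\mathbf 0$ and $\bb_n=O(1)$.

(i) For $0\le j\le p$, let $\mathbf X^{(j)}$ be the matrix with rows $\x_{t-j}^\top$, with its columns centered. These columns are admissible. Put $\mathbf R_n=\mathbf X^{(0)}-\sum_j\varphi_j\mathbf X^{(j)}$, so that $\mathbf W_n=\mathbf R_n^\top\mathbf R_n$. Extend $\x_1,\dots,\x_n$ by zeros and apply the filter $\Phi$. The result differs from $\w_1,\dots,\w_n$, extended by zeros, in at most $2p$ terms, each $o(1)$. By Parseval's identity, the eigenvalues of $\mathbf W_n$ lie, up to $o(1)$, between the minimum and the maximum of $|\Phi|^2$ on the unit circle. This minimum is positive.

Let $\widetilde{\mathbf b}=(J(U_t))_{t\le n}$. By (\ref{orth}), Proposition \ref{rep} and Lemma \ref{proj},
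\begin{align*}
\mathbf X^{(j)\top}(\mathbf I-\mathbf H_n)\widehat{\mathbf b}_n&=\mathbf X^{(j)\top}\widetilde{\mathbf b}+o_p(1)=O_p(1),\\
\mathbf X^{(i)\top}(\mathbf I-\mathbf H_n)\mathbf X^{(j)}&=\mathbf X^{(i)\top}\mathbf X^{(j)}+o_p(1).
\end{align*}
As $\widehat\bp$ is consistent,
\begin{equation}\label{equiv}
\mathcal T_n=\frac{\|\mathbf X^{(0)\top}\widetilde{\mathbf b}\|^2}{A^2(J)}+o_p(1),\qquad
\mathcal T_n^*=\frac{\|\mathbf W_n^{-1/2}\mathbf R_n^\top\widetilde{\mathbf b}\|^2}{A^2(J)}+o_p(1).
\end{equation}
Lindeberg's theorem gives (i).

(ii) Under $\mathbf K_n$ the initial vector $\z_1$ is shifted by $o(1)$. It has a density and translation is continuous in $L^1$, so its likelihood ratio tends to $1$ in probability under $\mathbf H_0$. The remaining factor of the likelihood ratio is $\prod_tf(u_t-\w_t^\top\bb_n)/f(u_t)$. The shifts are uniformly small and have a bounded sum of squares. Since $\mathcal I(f)<\infty$, the classical expansion for such shifts (H\'ajek and \v{S}id\'ak, 1967, Chapter VI) shows that the log-likelihood ratio is
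\begin{equation}\label{LAN}
\bb_n^\top\sum_t\w_tJ_f(U_t)-\tfrac12\mathcal I(f)\,\bb_n^\top\mathbf W_n\bb_n+o_p(1).
\end{equation}
Thus $\mathbf K_n$ is contiguous to $\mathbf H_0$, and (\ref{equiv}) holds under $\mathbf K_n$. Pass to subsequences along which $\bb_n$, $\mathbf M_n$ and $\mathbf W_n$ converge. By Le Cam's third lemma, $\mathbf X^{(0)\top}\widetilde{\mathbf b}$ and $\mathbf R_n^\top\widetilde{\mathbf b}$ are asymptotically normal, with means $\gamma\mathbf M_n\bb_n$ and $\gamma\mathbf W_n\bb_n$ and covariance matrices $A^2\mathbf I$ and $A^2\mathbf W_n$. This gives (\ref{eta}). The inequality holds because $\mathbf M_n=\mathbf X^{(0)\top}\mathbf R_n$ and $\mathbf X^{(0)}\mathbf X^{(0)\top}$ is a projection.

(iii) By (\ref{LAN}), the experiment with all other parameters known is locally asymptotically normal in $(\mathcal I(f)\mathbf W_n)^{1/2}\bb$, with unit information matrix. Its asymptotic maximin power on the given set is therefore that of the $\chi_s^2$ test with noncentrality $c\,\mathcal I(f)$ (Lehmann and Romano, 2005, Chapter 13). For $J=J_f$ we have $\gamma=A^2=\mathcal I(f)$. By (ii), $\mathcal T_n^*$ has this power along every sequence from the set.
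\end{proof}

\section{Asymptotic representation of the scores}
Throughout this section $\mathbf H_0$ holds. Let $\Pi$ be the law of $\z_t$, and put $h_\alpha(\z)=q_\alpha(\z)-\bp^\top\z$. Then (\ref{CS}) compares $u_t$ with $h_\alpha(\z_t)$.

\subsection{Position of the autoregression quantiles}
For every integrable $g$ we have
\begin{equation}\label{GC}
\sup_H\Bigl|\frac1n\sum_tg(\mathbf v_t)I[\mathbf v_t\in H]-E\,g(\mathbf v_1)I[\mathbf v_1\in H]\Bigr|\to0\quad\text{a.s.},
\end{equation}
where $H$ runs over the open and the closed half-spaces. To see this, index the affine inequalities by the unit sphere of $\R^{p+2}$. Hyperplanes have probability zero, so the indicator is a.s.\ continuous at each index. Compactness gives a finite cover by brackets of arbitrarily small $L^1$ size, and the ergodic theorem applies to each bracket.

Let $\mathcal O$ be the interior of the convex hull of the support of $\mathbf v_1$. The boundary of a convex set is Lebesgue null, so $P(\mathbf v_1\in\mathcal O)=1$. The first lemma says that points of positive half-space depth do not receive extreme scores.

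\begin{LEM}\label{depth}
For each compact $K\subset\mathcal O$ there is $\tau_K>0$ such that every closed half-space meeting $K$ has probability at least $\tau_K$. Almost surely, for large $n$, we have $y<q_\alpha(\z)$ for all $(y,\z)\in K$ and all $\alpha\in[1-\tau_K/2,1)$.
\end{LEM}
\begin{proof}
It suffices to consider half-spaces whose boundary passes through a point of $K$. Their probability is a continuous function of this point and of the unit normal, and it is positive because $K\subset\mathcal O$. This gives $\tau_K$. The half-space $\{y\ge q_\alpha(\z)\}$ contains at most $n(1-\alpha)+p+1$ sample points. By (\ref{GC}) its probability is eventually less than $\tau_K$, so it misses $K$.
\end{proof}

\begin{LEM}\label{cons}
Put $d_\alpha=\int|F(h_\alpha(\z))-\alpha|\,{\rm d}\Pi(\z)$. For every $\tau\in(0,1/2)$ we have $\sup_{\tau\le\alpha\le1-\tau}d_\alpha=o_p(1)$. Consequently, for each $\alpha\in(0,1)$,
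\begin{equation}\label{L1}
n^{-1}\sum_t\bigl|\hat a_{nt}(\alpha)-I[U_t>\alpha]\bigr|=o_p(1).
\end{equation}
\end{LEM}
\begin{proof}
By (\ref{CS}) and (\ref{GC}), the left side of (\ref{L1}) is $d_\alpha+o(1)$. So it suffices to prove the first assertion. All bounds below are uniform in $\alpha\in[\tau,1-\tau]$.

\emph{Finite mean.} Let $E|u_1|<\infty$. The constraint in (\ref{LP}), with (\ref{CS}) and (\ref{GC}), gives
$$\int\ell(\z)\bigl(F(h_\alpha(\z))-\alpha\bigr){\rm d}\Pi(\z)=o(1),$$
uniformly over affine functions $\ell$ with unit coefficient vector. Choose $\ell$ so that $h_\alpha-F^{-1}(\alpha)$ is a nonnegative multiple of $\ell$. The integrand is then nonnegative, whence
$$d_\alpha\le\sup_\ell\Pi(|\ell|\le\eta)+o(1)/\eta\qquad(\eta>0).$$
The supremum tends to $0$ as $\eta\downarrow0$, by compactness and absolute continuity of $\Pi$.

\emph{Infinite mean.} Now $\Sigma_n=\sum_t|u_t|$ satisfies $\Sigma_n/n\to\infty$ a.s. For fixed $j\ge1$ and $K>0$,
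$$\sum_{t=j+1}^n\min(|u_t|,|u_{t-j}|)\le nK+\sum_{t=j+1}^n|u_t|\,I[|u_{t-j}|>K].$$
Conditioning on the order statistics shows that the last sum, divided by $\Sigma_n$, has expectation at most $P(|u_1|>K)$. So the left side is $o_p(\Sigma_n)$. Further, $\|\z_t\|\le C\sum_{j\ge1}\rho^j|u_{t-j}|$, and the terms with $j>m$, summed over $t$, contribute at most $C\rho^m\Sigma_n+O_p(1)$. As $m$ is arbitrary,
\begin{equation}\label{min}
\sum_t\min(\|\z_t\|,|u_t|)=o_p(\Sigma_n).
\end{equation}
For a unit vector $\mathbf e$, the filter $\Phi$ maps $\mathbf e^\top\z_t$ to $\sum_{j=1}^pe_ju_{t-j}$. Using the inequality $|\sum_ja_j|\ge\sum_j|a_j|-2\sum_{i<j}\min(|a_i|,|a_j|)$ we obtain, uniformly in $\mathbf e$,
\begin{equation}\label{low}
\Bigl(1+\sum_j|\varphi_j|\Bigr)\sum_t|\mathbf e^\top\z_t|\ge\sum_{t=p+1}^n\Bigl|\sum_je_ju_{t-j}\Bigr|\ge\Sigma_n-o_p(\Sigma_n).
\end{equation}

Write $h_\alpha(\z)=\theta_0+\bt^\top\z$. Choose $K$ so that eventually fewer than $n\tau$ indices have $|u_t|+\|\z_t\|>K$. Then $|\theta_0|\le K(1+\|\bt\|)$. Otherwise the remaining indices would all have score $0$ or all have score $1$, contrary to $\sum_t\hat a_{nt}(\alpha)=n(1-\alpha)$.

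Suppose that $\|\bt\|\ge\epsilon$, and put $\ell_t=h_\alpha(\z_t)/\|\bt\|$. Then $\ell_t=\mathbf e^\top\z_t+O(1)$ with $\|\mathbf e\|=1$. Feasibility gives $\sum_t\ell_t(1-\alpha-\hat a_{nt}(\alpha))=0$. By (\ref{CS}), the $t$th term is at least $\tau|\ell_t|$ if $|\ell_t|>|u_t|/\epsilon$, and it is always at least $-|\ell_t|$. Hence
$$\tau\sum_t|\ell_t|\le2\sum_t\min(|\ell_t|,|u_t|/\epsilon).$$
By (\ref{min}) and (\ref{low}) this is impossible with probability tending to one. Thus $\sup_\alpha\|\bt\|=o_p(1)$, and uniform continuity of $F$ gives $\int|F(h_\alpha)-F(\theta_0)|\,{\rm d}\Pi=o_p(1)$. Finally, the first constraint in (\ref{LP}) and (\ref{GC}) give $\int F(h_\alpha)\,{\rm d}\Pi=\alpha+o(1)$. So $d_\alpha=o_p(1)$.
\end{proof}

\subsection{Regeneration blocks}
Let $f\ge f_0>0$ on $[u^*-\eta,u^*+\eta]$. Let $\mathcal J$ and $\mathcal J'$ be the closed intervals with center $u^*/\Phi(1)$ and radii $\eta'$ and $2\eta'$, where $2\eta'(1+\sum_j|\varphi_j|)=\eta$. Then
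\begin{equation}\label{cube}
|y-\bp^\top\z-u^*|\le\eta\qquad\text{for }(y,\z)\in(\mathcal J')^{p+1}.
\end{equation}
Put $\epsilon_0=f_0\eta'$. If $\z_t\in\mathcal J^p$, the conditional law of $y_t$ dominates $2\epsilon_0$ times the uniform law on $\mathcal J$. We can therefore generate the series for $t\ge1$ with the help of independent coins $\xi_t$, $P(\xi_t=1)=\epsilon_0$, as follows. If $\z_t\in\mathcal J^p$, draw $y_t$ uniformly from $\mathcal J$ when $\xi_t=1$, and from the residual law when $\xi_t=0$. If $\z_t\notin\mathcal J^p$, ignore the coin. The law of the series is unchanged, and $u_t$ is independent of all earlier observations and coins.

Call $T\ge0$ a \emph{candidate} if $\z_{T+1}\in\mathcal J^p$ and $\xi_{T+1}=\dots=\xi_{T+p}=1$. Let $T_0$ be the first candidate, and $T_i$ the first candidate not smaller than $T_{i-1}+p$. The $i$th block is $(y_t:T_{i-1}<t\le T_i)$, and its length is $L_i\ge p$. The $p$ observations on either side of each cut lie in $\mathcal J$.

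\begin{LEM}\label{regen}
All $T_i$ are finite. The blocks are i.i.d.\ and independent of the segment ending at $T_0$. The length $L_1$ takes each of the values $p$ and $p+1$ with positive probability. Under (J1), $EL_1^k<\infty$; under (J2), $L_1$ has an exponential moment. Moreover, $\mathcal J^{p+1}\subset\mathcal O$.
\end{LEM}
\begin{proof}
The event $\{T_i=T\}$ is the intersection of $\{\xi_{T+1}=\dots=\xi_{T+p}=1\}$ with an event determined at time $T$. Given $\{T_i=T\}$ and the past up to $T$, the series continues with $p$ independent uniform values and then evolves from them. This gives the independence assertions, once the $T_i$ are known to be finite. The residual law gives mass at least $\epsilon_0$ to $\mathcal J$, so $P(L_1=p)=\epsilon_0^p$ and $P(L_1=p+1)\ge(1-\epsilon_0)\epsilon_0^{p+1}$.

Choose a norm and $\rho_1\in(0,1)$ such that $|\z_{t+1}|_*\le\rho_1|\z_t|_*+|u_t|$. Take $R$ so large that $\chi_t=\log(\rho_1+|u_t|/R)$ has negative mean and the ball $\mathcal B=\{|\z|_*\le R\}$ contains $\mathcal J^p$. Outside $\mathcal B$, the increments of $\log|\z_t|_*$ are at most $\chi_t$. So the entrance time of $\mathcal B$ from $\z$ is dominated by a sum of $\lceil\log^+(|\z|_*/R)\rceil$ independent copies of
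$$\nu=\min\{m:\chi_1+\dots+\chi_m<-1\}.$$
For a random walk with negative mean and $k\ge1$, $E(\chi_1^+)^k<\infty$ implies $E\nu^k<\infty$ (Gut, 2009, Theorem 3.3.1). Under (J2), $P(\nu>m)\le e^b(Ee^{b\chi_1})^m$, which decreases geometrically for small $b>0$.

There are $m_0$ and $\pi_0>0$ such that, from any state in $\mathcal B$, a candidate is produced within the next $m_0+p$ steps with probability at least $\pi_0$. Indeed, $m_0$ innovations close enough to $u^*$ bring the state into $\mathcal J^p$, and then $p$ coins equal to $1$ suffice. Let a cycle consist of $m_0+p$ steps and the subsequent entrance time of $\mathcal B$. After these steps the norm of the state is at most $R$ plus the sum of the $m_0+p$ absolute innovations. So the length $\Lambda_j$ of the $j$th cycle has a uniformly bounded conditional $k$th moment, or exponential moment, given the past.

Start the cycles at the stopping time $T_0+p$, and let $G$ be the index of the first successful one. Then $L_1\le p+\sum_j\Lambda_jI[G\ge j]$ and $P(G\ge j)\le(1-\pi_0)^{j-1}$. Under (J1), Minkowski's inequality gives
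$$\|L_1\|_k\le p+C\sum_j(1-\pi_0)^{(j-1)/k}<\infty .$$
Under (J2), choose $b>0$ with $E(e^{2b\Lambda_j}\mid\text{past})\le1+\pi_0$. The Cauchy--Schwarz inequality on each event $\{G=j\}$ gives $Ee^{bL_1}\le C\sum_j(1-\pi_0^2)^{j/2}<\infty$. The same cycles, started at the first entrance to $\mathcal B$, show that $T_0<\infty$.

In particular $\Pi(\mathcal J^p)>0$. From a state in $\mathcal J^p$, the next $p+1$ observations have density at least $f_0^{p+1}$ on $(\mathcal J')^{p+1}$, by (\ref{cube}). This proves the last assertion.
\end{proof}

\subsection{An inequality for randomly ordered blocks}
The next lemma takes the place of the variance formula for a linear permutation statistic. It allows blocks of unequal lengths. Its proof uses the standard martingale of sampling without replacement; see Pozdnyakov and Steele (2012).

\begin{LEM}\label{perm}
Let $g_a=(g_{a1},\dots,g_{aL_a})$, $a=1,\dots,N$, be nonrandom nonempty strings with $\sum_{a,j}g_{aj}=0$. Put
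$$\sigma^2=\frac1N\sum_a\|g_a\|_1^2,\qquad \ell^2=\frac1N\sum_aL_a^2,\qquad \lambda(z)=\frac1N\sum_a\sum_{j=1}^{L_a}z^j,$$
and assume that $\kappa=\min_{|z|=1}|\lambda(z)|>0$. Let $(\Gamma_t)$ be the concatenation of the strings in uniformly random order. Then, for every $c\in\ell^2(\mathbb Z)$,
$$E\Bigl|\sum_{t=1}^{L_1+\dots+L_N}c_t\Gamma_t\Bigr|\le(10+14\ell/\kappa)\,\sigma\|c\|_2 .$$
\end{LEM}
\begin{proof}
Let $\pi$ be the order, $t_i=\sum_{l\le i}L_{\pi(l)}$ and $m\le\lceil N/2\rceil$. We first show that any $G_1,\dots,G_N\in\ell^2(\mathbb Z)$ with average $\bar G$ satisfy
\begin{equation}\label{mart}
E\Bigl|\sum_{i\le m}(G_{\pi(i)}-\bar G)(t_{i-1})\Bigr|\le5v,\qquad v^2=\frac1N\sum_a\|G_a\|_2^2 .
\end{equation}
Let $\bar G_i$ be the average of the $G_a$ which remain after $i$ draws. For $i<m$, at least $N/2$ of them remain. The terms $(G_{\pi(i)}-\bar G_{i-1})(t_{i-1})$ are martingale differences. Since the $t_i$ are distinct, their sum has second moment at most
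$$E\sum_{i\le m}\frac2N\sum_aG_a(t_{i-1})^2\le2v^2 .$$
For fixed $t$, $\bar G_i(t)$ is a martingale, and ${\rm Var}\,\bar G_{m-1}(t)\le2N^{-2}\sum_aG_a(t)^2$. By the Cauchy--Schwarz and Doob inequalities,
$$E\Bigl(\sum_{i\le m}(\bar G_{i-1}-\bar G)(t_{i-1})\Bigr)^2\le m\sum_{t\in\mathbb Z}E\max_{i<m}(\bar G_i-\bar G)(t)^2\le8v^2 .$$
As $\sqrt2+\sqrt8<5$, (\ref{mart}) follows.

Let $S$ be the unitary shift $(Sc)_t=c_{t+1}$. Put $g_a(z)=\sum_jg_{aj}z^j$ and $\mu=N^{-1}\sum_ag_a$. Apply (\ref{mart}) to $G_a=g_a(S)c$, for which $\|G_a\|_2\le\|g_a\|_1\|c\|_2$. We get
\begin{equation}\label{first}
E\Bigl|\sum_{t=1}^{t_m}c_t\Gamma_t-\sum_{i\le m}(\mu(S)c)(t_{i-1})\Bigr|\le5\sigma\|c\|_2 .
\end{equation}
Since $\mu(1)=0$, we have $\mu(z)=(z-1)\omega(z)$ for a polynomial $\omega$. On the unit circle, $|\mu|\le\sigma$ and $|\omega|\le N^{-1}\sum_aL_a\|g_a\|_1\le\ell\sigma$. Define $D=\lambda(S)^{-1}\omega(S)c$ and $d=(S-1)D$. Then
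$$\lambda(S)d=\mu(S)c,\qquad\|d\|_2\le\sigma\|c\|_2/\kappa,\qquad\|D\|_2\le\ell\sigma\|c\|_2/\kappa .$$
Now apply (\ref{mart}) to $G_a=\sum_{j=1}^{L_a}S^jd$, whose average is $\mu(S)c$:
\begin{equation}\label{second}
E\Bigl|\sum_{t=1}^{t_m}d_t-\sum_{i\le m}(\mu(S)c)(t_{i-1})\Bigr|\le5\ell\sigma\|c\|_2/\kappa .
\end{equation}
The sum of the $d_t$ telescopes, so it is at most $2\|D\|_2$ in absolute value. By (\ref{first}) and (\ref{second}), the first $\lceil N/2\rceil$ strings contribute at most $(5+7\ell/\kappa)\sigma\|c\|_2$. The total length is nonrandom, so reversing time gives the same bound for the other strings.
\end{proof}

\subsection{Proof of Proposition \ref{rep}}
Let $u^\circ$ be the midpoint of a bounded interval as in (F), and $\alpha_0=F(u^\circ)$. The assertion is linear in $J$ and trivial for constant $J$. The reflection $y\mapsto-y$ replaces $\hat a_{nt}(\alpha)$ by $1-\hat a_{nt}(1-\alpha)$ and $U_t$ by $1-U_t$. Splitting each $J_i-J_i(\alpha_0)$ into its positive and negative parts, we may thus assume that $J$ is nondecreasing and vanishes on $(0,\alpha_0]$. Since $\hat a_{nt}(\alpha)\le n(1-\alpha)$, integration by parts gives, a.s.,
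\begin{equation}\label{parts}
\hat b_{nt}=\int_{[\alpha_0,1)}\hat a_{nt}(\alpha)\,{\rm d}J(\alpha),\qquad
J(U_t)=\int_{[\alpha_0,1)}I[U_t>\alpha]\,{\rm d}J(\alpha).
\end{equation}
Put $\Delta_t=\hat b_{nt}-J(U_t)$. Construct the blocks with $u^*+\eta<u^\circ$, so that $F(u^*+\eta)<\alpha_0$. Let $N=\max\{i:T_i\le n-p\}$, which is defined for large $n$ and satisfies $N/n\to1/EL_1$ a.s. For $T_0<t\le T_N$, let $L(t)$ be the length of the block containing $t$. Write $\sum'$ for summation over these $t$.

\medskip\noindent\emph{Step 1: the differences are small on average.} We show that
\begin{equation}\label{small}
n^{-1}{\sum}'L(t)\Delta_t^2=o_p(1).
\end{equation}
The expectation of the left side of (\ref{L1}) tends to zero and is at most $2(1-\alpha)$, which is ${\rm d}J$-integrable. Hence $n^{-1}\sum_tE|\Delta_t|\to0$.

By (\ref{parts}), the sum of any $m$ of the $\hat b_{nt}$ is at most
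$$\int\min\{m,n(1-\alpha)\}\,{\rm d}J(\alpha)=n\int_{1-m/n}^1J .$$
So $n^{-1}\sum_t(\hat b_{nt}-x)^+\le\int_0^1(J-x)^+$ for all $x\ge0$. Take mixtures over $x$, and use $|\Delta_t|\le\max\{\hat b_{nt},J(U_t)\}$. For every nondecreasing convex $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$ this yields
$$n^{-1}\sum_tE\Psi(|\Delta_t|)\le2\int_0^1\Psi(J).$$
Applied to $(\Psi-K)^+$ with $K\to\infty$, this inequality gives uniform integrability. Therefore $n^{-1}\sum_tE\Psi(|\Delta_t|)\to0$ whenever $\int_0^1\Psi(J)<\infty$.

Under (J1) with $r<\infty$, H\"older's inequality bounds the left side of (\ref{small}) by
$$\Bigl(n^{-1}\sum_t|\Delta_t|^r\Bigr)^{2/r}\Bigl(n^{-1}\sum_{i\le N}L_i^{(2r-2)/(r-2)}\Bigr)^{1-2/r}.$$
This is $o_p(1)$, because (\ref{kr}) says exactly that $(2r-2)/(r-2)\le k$. If $r=\infty$, use $L\Delta^2\le K\Delta^2+CL\,I[L>K]$. Under (J2), take $b>0$ with $EL_1^2e^{bL_1}<\infty$ and use
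$$L\Delta^2\le K\Delta^2+b^{-1}\Delta^2\log(1+\Delta^2)+Le^{bL}I[L>K].$$
In these two cases (\ref{small}) follows on letting $n\to\infty$ and then $K\to\infty$.

\medskip\noindent\emph{Step 2: the scores vanish at the cuts.} Let $\mathcal E_n$ be the event that $y<q_\alpha(\z)$ for all $(y,\z)\in\mathcal J^{p+1}$ and all $\alpha\in[\alpha_0,1)$. We claim that $P(\mathcal E_n)\to1$. Take $K=\mathcal J^{p+1}$ in Lemma \ref{depth}; this settles $\alpha\ge1-\tau_K/2$. Suppose that the inequality fails at $(y^0,\z^0)\in K$ for some $\alpha\in[\alpha_0,1-\tau_K/2]$. By (\ref{cube}), $h_\alpha(\z^0)\le u^*+\eta$. The same bound then holds on a closed half-space containing $\z^0$, whose probability is at least $\tau_K$. Hence
$$d_\alpha\ge\tau_K\bigl(\alpha_0-F(u^*+\eta)\bigr)>0 .$$
By Lemma \ref{cons}, the probability that this occurs for some such $\alpha$ tends to zero.

\medskip\noindent\emph{Step 3: permuting the blocks permutes the scores.} Rearrange blocks $1,\dots,N$ in uniformly random order, and leave the rest of the series in place. The value of $N$ depends on these blocks only through their total length. By Lemma \ref{regen}, the new series $y^\pi$ has the same law as $y$. It is thus enough to prove that $\sum_tc_t\Delta_t(y^\pi)=o_p(1)$.

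Call the first $p$ indices after each of the cuts $T_0,\dots,T_N$ \emph{junction indices}, and define them likewise in $y^\pi$. At a junction index $\mathbf v_t\in\mathcal J^{p+1}$, in both series. Every other $\mathbf v_t$ either stays in place or moves with its block, and it does not change. Also $\sum_t\z_t$ is unchanged, because only observations with $1\le t\le n-p$ are moved.

Assume $\mathcal E_n$, fix $\alpha\in[\alpha_0,1)$, and move the numbers $\hat a_{nt}(\alpha)$ along with the blocks. They vanish at junction indices, so the sum $\sum_t(1,\z_t^\top)\hat a_{nt}(\alpha)$ is unchanged. The moved vector is therefore feasible for $y^\pi$. It satisfies (\ref{CS}) with the same $q_\alpha$, since the new junction points lie in $\mathcal J^{p+1}$. By uniqueness it is the rank score vector of $y^\pi$. Moreover, (\ref{cube}) gives $U_t<\alpha_0$, and so $J(U_t)=0$, at the junction indices of both series. By (\ref{parts}), on $\mathcal E_n$ the sequence $\Delta_t(y^\pi)$ is exactly the block rearrangement of $\Delta_t(y)$.

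\medskip\noindent\emph{Step 4: conclusion.} Let $\bar\Delta$ be the average of $\Delta_t$ over $T_0<t\le T_N$, and let $\mathcal D$ be the set of the other indices in $\{1,\dots,n\}$. Since $\sum_tc_t=0$, on $\mathcal E_n$ we have
\begin{equation}\label{split}
\sum_tc_t\Delta_t(y^\pi)={\sum}'c_t\bigl(\Delta_t(y^\pi)-\bar\Delta\bigr)+\sum_{t\in\mathcal D}c_t(\Delta_t-\bar\Delta).
\end{equation}
Apply Lemma \ref{perm} to the first sum, conditionally on the original series and the coins. We have $\ell^2\to EL_1^2<\infty$. By Step 1, $\bar\Delta=o_p(1)$ and
$$\sigma^2\le2N^{-1}{\sum}'L(t)\Delta_t^2+2\bar\Delta^2\ell^2=o_p(1).$$
By the strong law and Scheff\'e's lemma, $\lambda(z)$ converges a.s., uniformly on $|z|=1$, to
$$\sum_{j\ge1}P(L_1\ge j)z^j=z\,\frac{1-Ez^{L_1}}{1-z}.$$
The limit equals $EL_1$ at $z=1$. It has no zero elsewhere on the circle, because $L_1$ takes both values $p$ and $p+1$. So $\kappa$ has a positive limit, and the first sum in (\ref{split}) is $o_p(1)$.

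Finally, $T_0<\infty$, and $P(n-p-T_N\ge m)\le\sum_{j\ge m}P(L_1>j)$. So $\mathcal D$ consists of $O_p(1)$ indices at the two ends of the sample. By Lemma \ref{depth}, for any compact $K\subset\mathcal O$ and large $n$, $\mathbf v_t\in K$ implies $0\le\hat b_{nt}\le J(1-\tau_K/2)$. By stationarity, $\Delta_t=O_p(1)$ uniformly in $t$. The second sum in (\ref{split}) is therefore $O_p(\max_t|c_t|)=o_p(1)$.\hfill\rule{0.5em}{0.5em}

\section{Sharpness of the moment condition}
In the following example a single large innovation tilts the upper autoregression quantiles. The scores are then too large during the long period in which its effect decays.

\medskip
\begin{proof}[Proof of Theorem \ref{sharp}]
Choose $k'>k$, $0<\theta<1/k'$ and $0<\delta<1/r$ (with $\delta=0$ if $r=\infty$) such that
\begin{equation}\label{td}
(1-\theta)(1-\delta)<1/2 .
\end{equation}
Take $J(\alpha)=(1-\alpha)^{-\delta}$ if $r<\infty$, and $J(\alpha)=\alpha-1/2$ if $r=\infty$. Let $u_t=-V_t$, where $V_t>0$ has the continuous distribution function $G$ given by
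$$G(v)=\bigl(\log\log(1/v)\bigr)^{-2}\quad(0<v\le v_1),\qquad G(v)=1-(\log v)^{-k'}\quad(v\ge v_2),$$
and linear on $[v_1,v_2]$. For small $v_1$ and large $v_2$, $G$ is increasing and concave. Condition (F) holds, and $E(\log^+V_1)^k<\infty$.

Put $R=\lfloor n^\theta\rfloor$, $w=\lfloor R/\log n\rfloor$ and $m=\lceil2\log_2n\rceil$. Divide $\{1,\dots,n\}$ into consecutive windows of length $w$, the last one possibly shorter. Let $M=V_{t^*}=\max_{1\le t\le n}V_t$. The following statements hold with probability tending to one.
\begin{description}
\item{(a)} $t^*\le n-R$, and $|y_0|$ and all $V_t$ with $1\le t\le n$, $t\ne t^*$, are at most $2^{-2R}M$.
\item{(b)} $V_t>2^{-R/2}$ for $t^*<t\le t^*+m$.
\item{(c)} In the whole sample and in every full window, the empirical distribution function of the $V_t$ is uniformly within $w^{-1/3}$ of $G$.
\end{description}
For (a), $\log V_t$ has a Pareto tail, so the gap between its two largest values, divided by $n^{1/k'}$, has an a.s.\ positive limit in law. For (b), condition on $(t^*,M)$ and note that $mG(2^{-R/2})=O(1/\log n)$. Statement (c) follows from the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound. Assume (a)--(c) and let $n$ be large.

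Call the indices $t=t^*+1+j$, $0\le j<R$, the \emph{run}. The variables $\zeta_t=-y_{t-1}/M$ satisfy
$$0\le\zeta_t-2^{-(t-t^*-1)}I[t>t^*]\le2^{1-2R}.$$
Put $\tau_n=R/n$, fix $\tau\in(\tau_n,1)$, and write $a_t=\hat a_{nt}(1-\tau)$. By (\ref{CS}) there is an affine function $g$ such that $a_t=1$ if $V_t<g(\zeta_t)$, and $a_t=0$ if $V_t>g(\zeta_t)$. The constraints give
$$\sum_ta_t=n\tau,\qquad\sum_t\zeta_ta_t=\tau\sum_t\zeta_t\ge\tau .$$
Outside the first $m$ indices of the run, $\zeta_t\le2n^{-2}$, so those terms contribute at most $2\tau/n$ to $\sum_t\zeta_ta_t$. Hence one of the first $m$ indices has $a_t>0$. By (b),
$$g(\zeta')>2^{-R/2}\qquad\text{for some }\zeta'\in[n^{-2},2].$$
Let $\zeta''$ maximize $g$ among the $\zeta_t$ outside the run; then $0\le\zeta''\le2^{1-R}$. At least $n\tau-R>0$ indices outside the run have $a_t>0$, and thus $V_t\le g(\zeta'')$. So $g(\zeta'')>0$, and (c) gives
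$$G(g(\zeta''))\ge\tau-\tau_n-w^{-1/3}.$$

In the middle third of the run, $R/3\le j\le2R/3$, we can write $\zeta_t=\lambda_t\zeta'+(1-\lambda_t)\zeta''$ with $2^{-R}\le\lambda_t\le1/n$. Consequently
$$g(\zeta_t)>(1-1/n)\,g(\zeta'')+2^{-3R/2}.$$
Put $\mu_n=G(2^{-3R/2})$, which is of exact order $(\log n)^{-2}$, and $\epsilon_n=\tau_n+n^{-1}+2w^{-1/3}$. By concavity, $G((1-1/n)v)\ge G(v)-1/n$. Using (c) again, we see that every window $B$ contained in the middle third satisfies
$$w^{-1}\sum_{t\in B}\hat a_{nt}(1-\tau)\ge\max(\tau,\mu_n)-\epsilon_n\qquad\text{for all }\tau\in(\tau_n,1).$$

Now $\hat b_{nt}-\bar J=\int_0^1(\hat a_{nt}(1-\tau)-\tau)J'(1-\tau)\,{\rm d}\tau$. Since $\tau_n$ and $\epsilon_n$ are bounded by a negative power of $n$,
\begin{align*}
w^{-1}\sum_{t\in B}(\hat b_{nt}-\bar J)
&\ge\frac{\mu_n}2\int_{\tau_n}^{\mu_n/4}J'(1-\tau)\,{\rm d}\tau-\int_0^{\tau_n}\tau J'(1-\tau)\,{\rm d}\tau\\
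&\qquad-\epsilon_n\int_{\mu_n/4}^1J'(1-\tau)\,{\rm d}\tau\ \ge\ c\,\mu_n^2\tau_n^{-\delta}
\end{align*}
for a constant $c>0$. Thus each of these windows has a sum of centered scores at least
$$B_n=c\,w\mu_n^2\tau_n^{-\delta}=n^{1-(1-\theta)(1-\delta)-o(1)}.$$
By (\ref{td}), $B_n/\sqrt n\to\infty$. The number of such windows is at least $R/(3w)-3\to\infty$.

Let $x_{nt}$ be constant on each window, with independent random signs which are independent of the series, and let $x_{nt}=1$ for $t\le0$. By Erd\H{o}s (1945), a randomly signed sum with $l$ coefficients of modulus at least $B_n$ falls in a given open interval of length $2B_n$ with probability at most $2^{-l}\binom{l}{\lfloor l/2\rfloor}$. Hence
$$P\Bigl(\Bigl|\sum_tx_{nt}(\hat b_{nt}-\bar J)\Bigr|<B_n\Bigr)+E\bar x^2\to0 ,$$
where we also used $E\bar x^2\le w/n$. By Fubini's theorem, the same holds for some nonrandom choice of the signs for each $n$. This design satisfies (X), and $Q_n\le1$. By Lemma \ref{proj}, $Q_n>0$ with probability tending to one. Finally, (\ref{orth}) gives $\mathcal T_n\ge B_n^2/(nA^2(J))$ with probability tending to one, and this bound tends to infinity.
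\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arslan, O., G\"uney, Y., Jure\v{c}kov\'a, J. and Tua\c{c}, Y. (2020). Nonparametric tests in linear model with autoregressive errors. arXiv:2007.12124.

Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.} 245, 493--501.

Bertail, P. and Cl\'emen\c{c}on, S. (2006). Regenerative block bootstrap for Markov chains. \emph{Bernoulli} 12, 689--712.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8, 115--130.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.

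Gut, A. (2009). \emph{Stopped Random Walks}, 2nd ed. Springer, New York.

Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and regression quantiles. \emph{Ann. Statist.} 20, 305--330.

Gutenbrunner, C., Jure\v{c}kov\'a, J., Koenker, R. and Portnoy, S. (1993). Tests of linear hypotheses based on regression rank scores. \emph{J. Nonparametr. Statist.} 2, 307--331.

H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.

H\'ajek, J. and \v{S}id\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academia, Prague.

Hallin, M. and Jure\v{c}kov\'a, J. (1999). Optimal tests for autoregressive models based on autoregression rank scores. \emph{Ann. Statist.} 27, 1385--1414.

Hallin, M. and Puri, M. L. (1994). Aligned rank tests for linear models with autocorrelated error terms. \emph{J. Multivariate Anal.} 50, 175--237.

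Jure\v{c}kov\'a, J. (1999). Regression rank-scores tests against heavy-tailed alternatives. \emph{Bernoulli} 5, 659--676.

Jure\v{c}kov\'a, J. (2008). Regression rank scores in nonlinear models. \emph{IMS Collections} 1, 173--183.

Jure\v{c}kov\'a, J., Arslan, O., G\"uney, Y., Picek, J., Schindler, M. and Tua\c{c}, Y. (2023). Nonparametric tests in linear model with autoregressive errors. \emph{Metrika} 86, 443--453.

Jure\v{c}kov\'a, J., Koul, H. L. and Picek, J. (2026). R-estimation in a linear model with autoregressive errors. arXiv:2608.13150.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Koul, H. L. and Saleh, A. K. Md. E. (1995). Autoregression quantiles and related rank-scores processes. \emph{Ann. Statist.} 23, 670--689.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer, New York.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.

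Pozdnyakov, V. and Steele, J. M. (2012). A systematic martingale construction with applications to permutation inequalities. arXiv:1210.7503.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{J. Multivariate Anal.} 16, 54--70.

\endgroup
\end{document}
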